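# Information States for Robust POMDPs: A Short Proof for the Conditional Criterion and a Counterexample for the Ex Ante Criterion

Claude

*Autonomous unpublished manuscript*

A decision maker who observes a system imperfectly, and does not know its transition probabilities, needs a summary of the past on which to act. The main theorem of Rasouli and Saghafian (2018) proposes one for S-rectangular Robust Partially Observable Markov Decision Processes (RPOMDPs): the set of possible beliefs, each paired with its reward-to-reach. Their paper uses two optimality criteria, which we treat separately for finite horizons and finite state, action, and observation spaces. Under the conditional criterion, we prove the theorem from a single conditional expectation, provided that nature does not exploit private signals from earlier periods. This proviso cannot be dropped. Under the ex ante criterion the theorem is false, and the same counterexample refutes the accompanying Bellman equations. We then prove that a likelihood-weighted belief over the state and nature's history is an ex ante information state, and give a valid dynamic program.

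*Key words:* Robust POMDPs; Ambiguity; Information state; Reward-to-reach; Time inconsistency; Dynamic programming.

## 1. Introduction

In a Partially Observable Markov Decision Process (POMDP), the decision maker ("DM") can act optimally knowing only his belief about the current state. In an RPOMDP, an adversary ("nature") selects the transition probabilities, so the DM holds a set of beliefs. Rasouli and Saghafian (2018; "RS" hereafter) attach to each belief the expected utility already collected, called its *reward-to-reach*. Their central result, Theorem 6, asserts that the resulting set is an *information state*: some optimal policy depends on the past only through it. It also asserts that only the smallest reward-to-reach of each belief need be kept.

A proof faces two obstacles. The first is that "optimal" has two meanings in RS. Their Definition 9 takes the worst case once, at the start. Their Section 4.2 takes it anew after each history. We call these the *ex ante* and *conditional* criteria, and we show that S-rectangularity does not make them agree. The second obstacle is that nature may remember something about the state that the DM's beliefs do not record.

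Each obstacle yields a counterexample, so **the theorem cannot be proved at the full strength of its printed statement.** For finite models with arbitrary ambiguity sets, we prove the following instead.

(a) Under the conditional criterion, both assertions hold for exactly the statistic of RS, provided nature does not use signals from earlier periods (Theorem 1). This proviso is implicit in their formula for the reward-to-go. The proof needs no induction, Bellman equation, belief update, or minimax theorem.

(b) Under the ex ante criterion, the theorem fails for a problem with one hidden bit and one noisy test. The Bellman equations in Theorems 4 and 7 of RS fail there too (Theorem 2).

(c) A different statistic, built from likelihoods, is an ex ante information state with no restriction on nature's memory (Theorem 3). A recursion on value vectors solves both problems (Theorem 4).

Section 2 reviews related work, and Section 3 presents the model and two examples. Section 4 treats information states, Section 5 treats dynamic programming, and Section 6 concludes. The proofs are in the appendix and use no result of RS.

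## 2. Literature

Information states for worst-case control without probabilities go back at least to Bertsekas and Rhodes (1973). Dave et al. (2022) treat additive costs in that setting. For RPOMDPs, Osogami (2015) develops value iteration on beliefs, and Bovy et al. (2024) show that the value depends on when nature moves and commits. We know of no proof of the theorem of RS other than theirs. The copy of RS available to us omits its appendices. We therefore make no line-by-line comparison of proofs, and we take the meaning of S-rectangularity from their footnote 3.

The conflict between ex ante and conditional maximin decisions is well known in statistics (see, e.g., Augustin (2003), Grünwald and Halpern (2011), and Lim and Park (2026)). So is the fact that a vacuous set of priors stays vacuous after a noisy observation (Walley 1991). Our first example places this phenomenon inside the model of RS. We have not seen its consequences for their theorems recorded.

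Our tools are also classical. Theorem 1 uses the linearity of a fixed policy's value in the belief (Smallwood and Sondik 1973). Theorem 3 uses the averaging argument of Derman and Strauch (1966). Its closest antecedent is the unilaterally sufficient information of Tang et al. (2024), who develop the same principle for finite dynamic games. Theorem 4 adapts the recursion of Hansen et al. (2004).

## 3. The Model

We write $a_{1:t}$ for $(a_1,\dots,a_t)$, use bold letters for sets, and let $\Delta(\mathbf A)$ denote the distributions on $\mathbf A$. "RS (13)" means equation (13) of RS.

### 3.1. Preliminary Definitions

**Definition 1 (S-Rectangular RPOMDP).** The horizon $T$ and all sets of states, actions, observations, and signals are finite. The initial state $s_1$ is known. In each period $t<T$:

1. The DM draws $a_t\in\mathbf A_t$ from $\sigma_t(\cdot\mid h_t)$, where $h_t=(a_{1:t-1},y_{1:t-1})$.
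2. Nature receives a signal $x_t$, drawn from a known law $o_t(\cdot\mid s_t,a_t)$.
3. She selects a kernel $\gamma_t=\psi_t(x_{1:t})$ from a nonempty set $\mathbf\Gamma_t$ that does not depend on the past.
4. The DM's observation and the next state, $(y_t,s_{t+1})$, are drawn from $\gamma_t(\cdot\mid s_t,a_t)$.

The total utility is $\sum_{t=1}^T u_t(s_t,a_t)$. Discount factors are absorbed into $u_t$, and $\mathbf A_T$ is a singleton.

This is the model of RS written with kernels. The sets $\mathbf\Gamma_t$ need not be finite, closed, or convex. A menu of distributions that depends on the current state corresponds to a set $\mathbf\Gamma_t$ that is a product over states. RS also let nature's signal depend on the previous disturbance. When it does, we count that disturbance as part of the state.

**Definition 2 (Belief and Reward-to-Reach).** Given $h_t$ and $\gamma\in\mathbf\Gamma_1\times\dots\times\mathbf\Gamma_{t-1}$, run the system with the kernels $\gamma$ and the actions in $h_t$ held fixed. Let $L_t(h_t,\gamma)$ be the probability of the observations in $h_t$. When it is positive, let $\pi_t(h_t,\gamma)$ be the conditional law of $s_t$, and let $R_t(h_t,\gamma)$ be the conditional mean of $\sum_{\tau<t}u_\tau(s_\tau,a_\tau)$. Set

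$$\tilde{\boldsymbol\theta}_t(h_t)=\big\{\big(\pi_t(h_t,\gamma),R_t(h_t,\gamma)\big):L_t(h_t,\gamma)>0\big\}. \tag{1}$$

The history $h_t$ is *feasible* if this set is nonempty. The refined set $\boldsymbol\theta_t(h_t)$ pairs each belief in (1) with the infimum of its reward-to-reach values.

### 3.2. Modeling Optimality

A *continuation* from period $t$ is a policy for periods $t,\dots,T$ that uses only the information its owner acquires in those periods. Let $\mathbf\Sigma_t$ and $\mathbf\Psi_t$ be the sets of continuations of the DM and of nature. Thus $\mathbf\Sigma_1$ and $\mathbf\Psi_1$ contain all policies.

**Definition 3 (Two Criteria).** A policy $\sigma\in\mathbf\Sigma_1$ is *ex ante optimal* if it maximizes

$$\inf_{\psi\in\mathbf\Psi_1}J(\sigma,\psi),\qquad J(\sigma,\psi)=E^{\sigma,\psi}\Big[\sum_{\tau=1}^T u_\tau(s_\tau,a_\tau)\Big]. \tag{2}$$

A continuation $\sigma\in\mathbf\Sigma_t$ is *conditionally optimal* at a feasible history $h_t$ if it maximizes

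$$U_t(h_t,\sigma)=\inf_{\gamma:\,L_t(h_t,\gamma)>0}\ \inf_{\psi\in\mathbf\Psi_t}E^{\gamma,\sigma,\psi}\Big[\sum_{\tau=1}^T u_\tau(s_\tau,a_\tau)\,\Big|\,h_t\Big]. \tag{3}$$

Criterion (2) is RS (13), and criterion (3) is RS (26)–(28). They coincide at $t=1$.

In (3), nature's continuation may be tailored to $h_t$, $\gamma$, and $\sigma$, but not to her old signals $x_{1:t-1}$. This matches the reward-to-go in RS (23), which averages only over the current state and later variables. If her continuation may also depend on $x_{1:t-1}$, we say that she has *recall*.

**Definition 4 (Information State).** A statistic of $h_t$ is an *ex ante information state* if some ex ante optimal policy depends on $h_t$, in every period $t$, only through that statistic. It is a *conditional information state* if, for every $t$, a conditionally optimal continuation at each feasible $h_t$ can be chosen as a function of that statistic. In particular, the current randomized action can be so chosen.

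### 3.3. The Impact of the DM's Observations

A set of beliefs can lose everything that an observation says.

**Example 1 (One Noisy Test).** Let $T=4$, with no discounting. In period 1, nature selects $p\in[0,1]$. A patient then becomes sick ($s_2=1$) with probability $p$ and is otherwise healthy ($s_2=0$). The state never changes again. In period 2, a test reports $y_2=s_2$ with probability $3/4$ and $y_2=1-s_2$ otherwise. In period 3, the physician (DM) treats ($a_3=1$) or does not ($a_3=0$), and earns 1 if $a_3=s_3$ and 0 otherwise. There are no other choices, observations, or utilities. Nature's signals are arbitrary.

The posterior probability of sickness is $3p/(1+2p)$ after a positive test and $p/(3-2p)$ after a negative one. Each expression covers $[0,1]$ as $p$ varies. Hence

$$\tilde{\boldsymbol\theta}_3=\boldsymbol\theta_3=\Delta(\{0,1\})\times\{0\}\quad\text{after either test result.} \tag{4}$$

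This example is S-rectangular, since only one kernel is available in each period after the first. RS apply their theorem to the same set of priors in their Examples 4 and 5. The example is not rectangular with respect to the DM's observations in the sense of Epstein and Schneider (2003). That is the condition tied to dynamic consistency, and S-rectangularity does not imply it.

### 3.4. The Impact of Nature's Memory

If nature has recall, the statistic of RS can fail even conditionally.

**Example 2 (A Remembered Signal).** The DM chooses $a_1\in\{0,1\}$, and $s_2=(a_1,c)$ for a fair bit $c$. In period 2, nature sees $c$ if $a_1=1$. She receives no other signal, and the DM observes nothing. Let $s_3=c$. In period 3, nature selects one of two kernels, representing a guess of $c$. The DM chooses between a safe action with terminal utility $1/4$ and a risky action with terminal utility 1 if her guess is wrong and 0 otherwise.

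After either value of $a_1$, we have $\boldsymbol\theta_3=\{((\tfrac12,\tfrac12),0)\}$. With recall, however, the risky action is worth $1/2$ after $a_1=0$ and 0 after $a_1=1$. The unique optimal action is risky in the first case and safe in the second.

## 4. Information State

### 4.1. The Conditional Criterion

For $\sigma\in\mathbf\Sigma_t$ and $\psi\in\mathbf\Psi_t$, let $\alpha^\sigma(s,\psi)$ be the expected utility of periods $t,\dots,T$ when the system is started at $s_t=s$. The following is Theorem 6 of RS under the conditional criterion.

**Theorem 1 (Conditional Information State).** *In the model of Definition 1, for every feasible $h_t$ and every $\sigma\in\mathbf\Sigma_t$, criterion (3) satisfies*

$$U_t(h_t,\sigma)=\inf_{(\pi,R)\in\boldsymbol\theta_t(h_t)}\Big\{R+\inf_{\psi\in\mathbf\Psi_t}\sum_s\pi(s)\,\alpha^\sigma(s,\psi)\Big\}. \tag{5}$$

*The same holds with $\tilde{\boldsymbol\theta}_t$ in place of $\boldsymbol\theta_t$, and both sets are conditional information states. These conclusions persist when nature has recall, provided that either her signals are functions of the DM's actions or each signal reveals the current state.*

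The last sentence covers a nature who sees nothing, one who sees only the DM's actions, and one who sees the state.

### 4.2. The Ex Ante Criterion

**Theorem 2 (Failure under the Ex Ante Criterion).** *In Example 1:*

*(i) The ex ante optimal value is $3/4$, while a policy based on $\tilde{\boldsymbol\theta}_t$ or $\boldsymbol\theta_t$ guarantees at most $1/2$. Neither set is an ex ante information state.*

*(ii) No single policy is conditionally optimal at every history.*

*(iii) The Bellman equations RS (38) and RS (52) do not hold.*

What (4) has lost is the likelihood of the test result under each choice of nature. To restore it, let $n_t=(x_1,\gamma_1,\dots,x_{t-1},\gamma_{t-1})$ denote nature's history. For a bounded function $\ell$ of $(n_t,s_t)$, define

$$(K_t^{a,y}\ell)\big((n,x,\gamma_t),s'\big)=\sum_s\ell(n,s)\,o_t(x\mid s,a)\,\gamma_t(y,s'\mid s,a). \tag{6}$$

Let $\ell_1$ be the indicator of $s_1$, and set

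$$\ell_{t+1}(h_t,a,y)=K_t^{a,y}\ell_t(h_t),\qquad b_t(h_t)=\frac{\ell_t(h_t)}{\|\ell_t(h_t)\|}.$$

Here $\|\cdot\|$ is the supremum norm, and $0/0=0$. By linearity,

$$b_{t+1}=q_t(b_t,a_t,y_t),\qquad q_t(b,a,y)=\frac{K_t^{a,y}b}{\|K_t^{a,y}b\|}. \tag{7}$$

Thus $b_t$ has the two properties requested in RS (41)–(42). When nature receives no signals, $b_t$ is the family $L_t(h_t,\gamma)\,\pi_t(h_t,\gamma)$, indexed by $\gamma$, up to a common factor.

**Theorem 3 (Ex Ante Information State).** *In the model of Definition 1, for every policy $\sigma$ there is a policy $\hat\sigma$, depending on $h_t$ only through $b_t(h_t)$, such that $J(\hat\sigma,\psi)=J(\sigma,\psi)$ for all $\psi\in\mathbf\Psi_1$. In particular, $b_t$ is an ex ante information state.*

No reward-to-reach is needed. However, the index set of $b_t$ generally grows with $t$, so Theorem 3 does not provide the time-invariant size sought by RS.

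## 5. Dynamic Programming

Theorem 2 rules out the Bellman equation that RS give for $\boldsymbol\theta_t$. That equation also presupposes that $\boldsymbol\theta_{t+1}$ is a function of $(\boldsymbol\theta_t,a_t,y_t)$, which can fail even without ambiguity.

**Example 3 (No Recursive Update).** Let $a_1\in\{0,1\}$ and $s_2=(a_1,c_0,c_1)$, where $c_0,c_1$ are independent fair bits. Let $s_4=s_3=c_{a_1}$. The only utility is $u_2=c_0$, and the only observation is $y_3=s_3$. Then $\boldsymbol\theta_3=\{((\tfrac12,\tfrac12),\tfrac12)\}$ for either $a_1$. After $y_3=1$, the reward-to-reach is 1 if $a_1=0$ and $1/2$ if $a_1=1$.

We therefore run the recursion on the functions $\alpha^\sigma$ and use $\boldsymbol\theta_t$ only to choose among them. For $\psi\in\mathbf\Psi_t$ and a signal $x$, let $\gamma^x$ be the kernel that $\psi$ selects in period $t$, and let $\psi^x\in\mathbf\Psi_{t+1}$ be the rest of $\psi$ after that signal.

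**Theorem 4 (Dynamic Programming).** *In the model of Definition 1, let $\mathbf C_T=\{u_T\}$. For $t<T$, let $\mathbf C_t$ consist of all functions*

$$\alpha(s,\psi)=\sum_a\lambda(a)\Big[u_t(s,a)+\sum_{x,y,s'}o_t(x\mid s,a)\,\gamma^x(y,s'\mid s,a)\,\alpha_{a,y}(s',\psi^x)\Big] \tag{8}$$

*with $\lambda\in\Delta(\mathbf A_t)$ and each $\alpha_{a,y}\in\mathbf C_{t+1}$. Then, at every feasible history,*

$$\max_{\sigma\in\mathbf\Sigma_t}U_t(h_t,\sigma)=\max_{\alpha\in\mathbf C_t}\ \inf_{(\pi,R)\in\boldsymbol\theta_t(h_t)}\Big\{R+\inf_{\psi\in\mathbf\Psi_t}\sum_s\pi(s)\,\alpha(s,\psi)\Big\}. \tag{9}$$

*A conditionally optimal continuation starts from a maximizer $\alpha$, draws $a$ from $\lambda$, replaces $\alpha$ by $\alpha_{a,y}$ after observing $y$, and repeats. At $t=1$, this policy is ex ante optimal.*

An ex ante optimizer must carry $\alpha_{a,y}$ forward. Solving (9) again in every period would lower his guarantee in Example 1 from $3/4$ to $1/2$. The recursion is exact, but we make no claim about its efficiency.

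## 6. Conclusions

When nature does not exploit earlier private signals, beliefs paired with reward-to-reach values determine the DM's conditional problem. This follows from one conditional expectation. They do not suffice for the ex ante problem, whereas likelihood-weighted beliefs over the state and nature's history do. Finding small ex ante information states for particular information structures is a natural topic for future research.

## Appendix: Proofs

**Proof of Theorem 1.** Fix $\gamma,\sigma,\psi$ as in (3). Given the whole past and $s_t=s$, the remaining periods have expected utility $\alpha^\sigma(s,\psi)$. Hence

$$E^{\gamma,\sigma,\psi}\Big[\sum_{\tau=1}^T u_\tau(s_\tau,a_\tau)\,\Big|\,h_t\Big]=R_t(h_t,\gamma)+\sum_s\pi_t(h_t,\gamma)(s)\,\alpha^\sigma(s,\psi).$$

Taking infima over $\psi$ and $\gamma$ gives (5) with $\tilde{\boldsymbol\theta}_t$. Taking the infimum over $R$ first, for each fixed $\pi$, gives it with $\boldsymbol\theta_t$.

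The right side of (5) is an infimum of polynomials in the action probabilities of $\sigma$, so it is upper semicontinuous. It therefore attains its maximum on $\mathbf\Sigma_t$, which is a finite product of simplices. Choosing one maximizer for each value of the statistic shows that both sets are conditional information states.

It remains to check that recall leaves (3) unchanged in the two stated cases. For each value $w$ of $x_{1:t-1}$, a continuation with recall reduces to some $\psi^w\in\mathbf\Psi_t$. If the signals are functions of the DM's actions, then $h_t$ determines $w$, and nothing changes. If they reveal the state, write $\pi=\pi_t(h_t,\gamma)$. The expected future utility is

$$\sum_{w,s}P^\gamma(w,s\mid h_t)\,\alpha^\sigma(s,\psi^w)\ \ge\ \sum_s\pi(s)\inf_{\psi\in\mathbf\Psi_t}\alpha^\sigma(s,\psi).$$

Nature approaches this bound without recall by reading $s_t$ from $x_t$ and following a near-minimizer for that state. ∎

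**Proof of Theorem 2.** (i) The policy $a_3=y_2$ earns $3/4$ for every $p$. Against $p=1/2$, either action is correct with conditional probability at most $3/4$, so no policy guarantees more. By (4), a policy based on either set treats with the same probability $\lambda$ after both test results. It earns $\lambda$ against $p=1$ and $1-\lambda$ against $p=0$, so it guarantees at most $1/2$.

(ii) By (4), treating with probability $\lambda$ has conditional value $\min(\lambda,1-\lambda)$ at either history $h_3$. The unique maximizer is $\lambda=1/2$. A policy that uses it at both histories has conditional value $1/2$ at $h_2$. The optimum at $h_2$ is $3/4$, by the computation in (i).

(iii) All reward-to-reach values through period 3 are zero, so the value function $V_t^*$ of RS (35)–(36) equals the conditional optimum. Thus $V_2^*=3/4$, and $V_3^*=1/2$ at both histories. Since $u_2=0$, each of RS (38) and RS (52) would give $V_2^*=E[V_3^*]=1/2$. ∎

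**Proof of Theorem 3.** For a history $h$ of period $t$, let $\sigma[h]=\prod_{\tau<t}\sigma_\tau(a_\tau\mid h_\tau)$. Let $\psi[n]=1$ if the kernels in $n$ are those that $\psi$ prescribes for the signals in $n$, and let $\psi[n]=0$ otherwise. Only finitely many $n$ have $\psi[n]=1$, so all sums below are finite. Induction on $t$ using (6) gives

$$P^{\sigma,\psi}(h_t=h,\ n_t=n,\ s_t=s)=\sigma[h]\,\psi[n]\,\ell_t(h)(n,s).$$

Define the following weights, which do not involve $\psi$:

$$m_t^\sigma(b,a)=\sum_{h:\,b_t(h)=b}\sigma[h]\,\|\ell_t(h)\|\,\sigma_t(a\mid h),\qquad m_t^\sigma(b)=\sum_a m_t^\sigma(b,a).$$

Substituting $\ell_t(h)=\|\ell_t(h)\|\,b_t(h)$ and using (7), we obtain, for every policy $\sigma$,

$$J(\sigma,\psi)=\sum_{t,b,a}m_t^\sigma(b,a)\sum_{n,s}\psi[n]\,b(n,s)\,u_t(s,a), \tag{10}$$

$$m_{t+1}^\sigma(b')=\sum_{(b,a,y):\,q_t(b,a,y)=b'}m_t^\sigma(b,a)\,\|K_t^{a,y}b\|. \tag{11}$$

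Set $\hat\sigma_t(a\mid b)=m_t^\sigma(b,a)/m_t^\sigma(b)$, choosing any distribution when the denominator is zero. The weights $m_1^{\hat\sigma}(b)$ and $m_1^\sigma(b)$ agree. If $m_t^{\hat\sigma}(b)=m_t^\sigma(b)$ for all $b$, then

$$m_t^{\hat\sigma}(b,a)=m_t^{\hat\sigma}(b)\,\hat\sigma_t(a\mid b)=m_t^\sigma(b,a),$$

and (11) carries the agreement to period $t+1$. By (10), $J(\hat\sigma,\psi)=J(\sigma,\psi)$ for every $\psi$. Finally, apply this construction to an ex ante optimal policy, which exists by Theorem 1 at $t=1$. ∎

**Proof of Theorem 4.** A continuation $\sigma\in\mathbf\Sigma_t$ consists of a first move $\lambda$ and a freely chosen continuation $\sigma_{a,y}\in\mathbf\Sigma_{t+1}$ for each $(a,y)$. Conditioning on $(a_t,x_t,y_t,s_{t+1})$ shows that $\alpha^\sigma$ satisfies (8) with $\alpha_{a,y}=\alpha^{\sigma_{a,y}}$. By backward induction, $\mathbf C_t=\{\alpha^\sigma:\sigma\in\mathbf\Sigma_t\}$, and the continuation built from $\alpha$ in the theorem has $\alpha^\sigma=\alpha$. Equation (9) and the optimality claims now follow from (5), since criteria (2) and (3) coincide at $t=1$. ∎
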